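# A CLASS OF NON-QUASI-NEWTON METHODS WITH GOLDSTEIN LINE SEARCH AND THE ASYMPTOTIC EXCHANGE RATE BETWEEN FUNCTION VALUES AND GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much extra function values can speed up the minimization of a uniformly convex function of $n$ variables with Lipschitz Hessian. Let $D=\sqrt{m^2+2mn}-m$. We give a globally convergent non-quasi-Newton method with Goldstein line search which eventually uses, in each iteration, one evaluation of the function and gradient and $m$ further function values. Its R-order is at least that of the secant method in dimension $n-D+3/2$. Conversely, for $n\to\infty$ and $1\le m=O(n)$, no deterministic method with this budget can guarantee a saving of more than $(1+o(1))D$ dimensions. Thus one extra value per iteration is worth asymptotically $\sqrt{2n}$ dimensions. We also find, asymptotically in $n$, the best efficiency of all deterministic methods when a gradient costs $\theta n$ function values, with $0<\theta<1$ fixed. All evaluations are exact.

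## PROPOSAL OF THE ALGORITHMS

Consider the problem

$$\min f(x),\qquad x\in R^n,\quad n\ge2. \tag{1.1}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Non-quasi-Newton methods put function values, as well as gradients, into the Hessian approximation $B_k$; see Biggs [1] and Yuan and Byrd [2]. Zhang, Song and Wang [3] modify the DFP formula so that $s_k^TB_{k+1}s_k$ is a combination of $s_k^Ty_k$ and

$$2(f_{k+1}-f_k-g_k^Ts_k). \tag{1.2}$$

They prove convergence with Goldstein line search on uniformly convex functions, under additional conditions on the iterates. Their class contains DFP, which is now known to be able to fail with Wolfe steps [4]. Behind this work lies a basic question: how much faster can a method become by using function values?

For real $\nu>0$, let $\tau(\nu)>1$ be the root of

$$\tau^\nu(\tau-1)=1. \tag{1.3}$$

It decreases with $\nu$, and $\ln\tau(\nu)\sim(\ln\nu)/\nu$ as $\nu\to\infty$. The secant method in $n$ variables has R-order at least $\tau(n)$ when its steps are in general position [5]. An adjoint update attains this order without that assumption [6]. With exact line searches, variable metric methods reach $\tau(n-1)$ under conditions on the iterates [7, 8], although the underlying estimate can fail without them [9]. The order $\tau(n-1)$ is also obtained in [10] from exact generalized eigenpairs of the Hessian.

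For a quadratic $f$, the quantity (1.2) equals $s_k^Ty_k$, so values on the search line give no new equation for the Hessian. We therefore apply (1.2) off the search line. One such value per iteration already gives an order above $\tau(n-1)$ for every $n\ge5$. Our main result is that the resulting gain is asymptotically the largest possible.

**The algorithms.** Fix an integer $m\ge1$. Let $J$ be the largest integer with $J(J+1)/2\le m(n-J)$, and put

$$N=n-J,\qquad D=\sqrt{m^2+2mn}-m .$$

Then $1\le N<n$ and

$$D^2=2m(n-D),\qquad D-\tfrac32<J<D. \tag{1.4}$$

For example, when $n=100$ we have $N=88$ for $m=1$ and $N=28$ for $m=100$.

Let $\xi_1,\dots,\xi_n$ be the coordinate vectors. The $J(J+1)/2$ vectors $\xi_i$ $(i>N)$ and $\xi_i+\xi_l$ $(l>i>N)$ are called *probes*. Divide them into $N$ groups of at most $m$ probes each. Let $[k]\in\{1,\dots,N\}$ be congruent to $k$ modulo $N$, and fix $0<\rho<1/2<\sigma<1$.

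**Algorithm P($m$)**

Step 1. Choose $x_1$ and set $k=1$.

Step 2. If $g_k=0$, stop. Otherwise put $h=\|g_k\|$, and for each probe $v$ of group $[k]$ overwrite $Q(v)$ by

$$Q(v)=2h^{-2}\big(f(x_k+hv)-f_k-hg_k^Tv\big). \tag{1.5}$$

Step 3. If $k>N$, let $S$ and $Y$ have the columns $s_l/\|s_l\|$ and $y_l/\|s_l\|$, $k-N\le l<k$. Denote their first $N$ rows by $S',Y'$ and their last $J$ rows by $S'',Y''$. Call $k$ *regular* if $k>N$ and $|\det S'|\ge2^{-N}$.

If $k$ is regular, put $\beta_k=\|g_{k-N}\|$ and form a symmetric matrix $B_k$ by blocks. Its lower right $J\times J$ block $B_{22}$ is determined by $v^TB_kv=Q(v)$ for all probes $v$, and

$$B_{21}=(Y''-B_{22}S'')(S')^{-1},\qquad B_{11}=\text{the symmetric part of }(Y'-B_{21}^TS'')(S')^{-1}. \tag{1.6}$$

If $k$ is not regular, keep the previous $B$ and $\beta$, if there are any.

Step 4. If one of $k-N,\dots,k$ is regular and $B_k$ is nonsingular, compute

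$$d=-B_k^{-1}g_k+k\beta_k\|g_k\|\,\xi_{[k]}, \tag{1.7}$$

and accept $d_k=d$ if $-g_k^Td>\frac12k^{-1/4}\|g_k\|\|d\|$. In every other case put

$$d_k=-g_k+\|g_k\|v_k . \tag{1.8}$$

Here $v_k$ is a unit vector in the span of $\xi_1,\dots,\xi_N$, orthogonal to the previous $\min(k,N)-1$ steps, with $v_k^Tg_k\le0$.

Step 5. Trying $\lambda_k=1$ first, find $\lambda_k>0$ satisfying the Goldstein conditions

$$\sigma\lambda_kg_k^Td_k\le f(x_k+\lambda_kd_k)-f_k\le\rho\lambda_kg_k^Td_k. \tag{1.9}$$

Step 6. Set $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ by one, and return to Step 2.

No constant of $f$ is needed. The last term of (1.7) keeps the steps in general position.

**The methods used for comparison.** A *gradient query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *value query* returns $f(x)$. A *method* is any deterministic rule that chooses each query from the previous answers. Memory and arithmetic are unrestricted, and a method that stops is regarded as repeating a query forever. Its *error* is the distance from the minimizer to the nearest point queried so far. Let $\mathcal C$ be the class of functions satisfying (a)–(c) in the next section.

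An *$m$-method* works in rounds, each consisting of one gradient query followed by at most $m$ value queries at arbitrary points. It *has order* $p$ if, for each $f\in\mathcal C$, there is $c>0$ such that its error after $k$ rounds is at most $\exp(-cp^k)$ for all large $k$. Let $p(n,m)$ be the supremum of these orders.

Alternatively, let a value query cost $1$ and a gradient query cost $\theta n$, and allow any adaptive mixture of the two. A method *has efficiency* $r$ if, for each $f\in\mathcal C$, there is $c>0$ such that its error after total cost $w$ is at most $\exp(-ce^{rw})$ for all large $w$. Let $\mathrm{eff}(n,\theta)$ be the supremum of these efficiencies. This follows the efficiency measure of Brent [11].

We shall prove that, as $n\to\infty$ with $1\le m=O(n)$ and with $0<\theta<1$ fixed,

$$p(n,m)=\tau\big(n-(1+o(1))D\big),\qquad \mathrm{eff}(n,\theta)\sim\frac{\ln n}{(\theta-\theta^2/2)\,n^2}.$$

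Several ingredients have predecessors. Extra evaluations are used to improve Hessian approximations in [12, 13]. Substitution by symmetry, as in (1.6), goes back to [14], and cyclic renewal of differences to [15]. Our lower bound uses a resisting oracle, as in [16, 17]. Lemma 5 adapts to spaces of matrices the familiar passage from a graph to a dense subgraph.

## SEVERAL LEMMAS WITH PROOFS

The assumptions on $f$ are the following.

(a) $f\in C^2(R^n)$.

(b) $\mu I\preceq\nabla^2f(x)\preceq MI$ for all $x$, with constants $0<\mu\le M$.

(c) $\nabla^2f$ is Lipschitz continuous.

Let $x^*$ be the minimizer, $e_k=x_k-x^*$ and $A=\nabla^2f(x^*)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive constants independent of the iteration. Lemmas 1–3 concern a run of P($m$) that does not stop.

**Lemma 1.** Under (a) and (b), the algorithm is well defined, and

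$$\|e_k\|\le Ce^{-c\sqrt k},\qquad \|e_l\|\le C\|e_k\|\quad(l\ge k). \tag{2.1}$$

*Proof.* Direction (1.8) satisfies $-g_k^Td_k\ge\|g_k\|^2$ and $\|d_k\|\le2\|g_k\|$. Hence at every iteration the cosine $\psi_k$ of the angle between $d_k$ and $-g_k$ is at least $\frac12k^{-1/4}$. The usual doubling and bisection search finds a step satisfying (1.9) in finitely many trials.

The left inequality in (1.9) and (b) give $\|s_k\|\ge2(1-\sigma)\psi_k\|g_k\|/M$. The right inequality then gives

$$f_k-f_{k+1}\ge\frac{2\rho(1-\sigma)}M\psi_k^2\|g_k\|^2\ge ck^{-1/2}(f_k-f(x^*)).$$

Both claims follow, since $\frac\mu2\|e_k\|^2\le f_k-f(x^*)\le\frac M2\|e_k\|^2$. ∎

**Lemma 2.** Under (a)–(c), there are infinitely many regular indices, and $\|B_k-A\|\le C\beta_k$ whenever $B_k$ is defined.

*Proof.* If none of $l,\dots,l+2N-1$ is regular, the last $N$ of these iterations use (1.8). For each of them, $v_k^Ts_k\ge\|s_k\|/2$. So at iteration $l+2N$, each column of $S'$ has distance at least $1/2$ from the span of the preceding columns. Thus $l+2N$ is regular.

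At a regular index, the columns of $S$ have norm one and $\|(S')^{-1}\|\le C$. Every $Q(v)$ was computed in one of the last $N$ iterations. Taylor's formula, (c) and (2.1) give

$$Y=AS+O(\beta_k),\qquad Q(v)=v^TAv+O(\beta_k).$$

Hence $B_{22}=A_{22}+O(\beta_k)$. Formula (1.6) gives the same estimate for $B_{21}$ and then for $B_{11}$. Between regular indices, $B_k$ and $\beta_k$ do not change. ∎

**Lemma 3.** Under (a)–(c), for all large $k$ we have $\lambda_k=1$ and

$$\|e_{k+1}\|\le Ck\|e_k\|\|e_{k-N}\|. \tag{2.2}$$

*Proof.* Call $k$ *active* if one of $k-N,\dots,k$ is regular. Along active indices, (2.1) gives $\|e_k\|\le C\beta_k$ and $k\beta_k\to0$. By Lemma 2, $B_k$ is nonsingular for large active $k$, and $B_k^{-1}g_k=e_k+O(\beta_k\|e_k\|)$. So (1.7) becomes

$$d=-e_k+k\beta_k\|g_k\|\big(\xi_{[k]}+O(1/k)\big)=-e_k+o(\|e_k\|).$$

This direction passes the test in Step 4. Also $(f(x_k+d)-f_k)/g_k^Td\to1/2$, so the unit step is accepted. Therefore, for large active $k$,

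$$e_{k+1}=k\beta_k\|g_k\|\big(\xi_{[k]}+O(1/k)\big). \tag{2.3}$$

If $k+1$ is also active, then $s_{k+1}/\|s_{k+1}\|=-\xi_{[k]}+o(1)$.

Suppose that $l$ is large and $l,\dots,l+N$ are active. At iteration $l+N+1$, the matrix $-S'$ is then close to a permutation matrix. This index is regular, and hence active. Starting from a large regular $l$, we conclude by induction that all $k>l+N$ are regular. For them $\beta_k=\|g_{k-N}\|$, and (2.3) gives (2.2). ∎

We now prepare the lower bound. The plan is to move the minimizer again and again, by quadratic perturbations which the recent queries cannot detect. A perturbation with Hessian proportional to $E$ turns the previous displacement $u$ into a new displacement nearly parallel to $Eu$. Counting equations shows that undetected matrices $E$ exist. The difficulty is to keep $Eu$ away from zero against a method that directs its queries at $u$.

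For a subspace $W\subseteq R^n$, let $\mathcal S(W)$ be the space of symmetric $n\times n$ matrices with range in $W$, with the Frobenius inner product. For a subspace $\mathcal E\subseteq\mathcal S(R^n)$, let $\mathrm{sv}_r(\mathcal E,u)$ be the $r$th largest singular value of the map $E\mapsto Eu$ on $\mathcal E$. It is zero if the rank is less than $r$, and it is 1-Lipschitz in $u$.

**Lemma 4.** Let $\mathcal E$ be a subspace of $\mathcal S(W)$.

(i) Suppose $\mathrm{sv}_r(\mathcal E,u)\ge s>0$, and let $\mathcal F\subseteq\mathcal E$ have codimension at most $b$. Then $W$ has a subspace of dimension at least $r-b$ in which every unit vector equals $Eu$ for some $E\in\mathcal F$ with $\|E\|_F\le1/s$.

(ii) Suppose $\mathcal E$ has codimension at most $K$ in $\mathcal S(W)$. Let $U\subseteq W$ be a nonzero subspace, and let $l$ be an integer with $4K/\dim U\le l<\dim W$. Then some unit vector $u\in U$ satisfies $\mathrm{sv}_{\dim W-l}(\mathcal E,u)\ge1/2$.

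*Proof.* (i) Take an $r$-dimensional subspace of $\mathcal E$ on which $\|Eu\|\ge s\|E\|_F$. Intersect it with $\mathcal F$ and take its image.

(ii) The adjoint of $E\mapsto Eu$ sends $w\in W$ to the orthogonal projection of $wu^T$ on $\mathcal E$. Let $u$ run through an orthonormal basis of $U$. For each $u$, take an orthonormal basis of $W$ consisting of left singular vectors, and retain those $w$ whose singular value is below $1/2$.

All the retained matrices $wu^T$ are orthonormal. The projection of each on $\mathcal S(W)$ is $(wu^T+uw^T)/2$, which has squared norm at least $1/2$. So its projection on the orthogonal complement of $\mathcal E$ in $\mathcal S(W)$ has squared norm more than $1/4$. That complement has dimension at most $K$, so at most $4K$ matrices were retained. For some $u$, at most $l$ were retained. ∎

Fix integers $b\ge2$ and $1\le j\le n$, and put

$$T=3+\lfloor b^2/(2j+b)\rfloor . \tag{2.4}$$

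Define $\phi_0(\mathcal E,u)=\mathrm{sv}_{3b}(\mathcal E,u)$ and

$$\phi_{l+1}(\mathcal E,u)=\min_{\mathcal E'\subseteq\mathcal F\subseteq\mathcal E}\ \ \max_{E\in\mathcal F,\ \|E\|_F\le1}\phi_l(\mathcal E',Eu). \tag{2.5}$$

The minimum is over subspaces such that $\mathcal F$ has codimension at most $b$ in $\mathcal E$, and $\mathcal E'$ has codimension at most $2j$ in $\mathcal F$.

Describe each subspace in this chain by an orthonormal basis, in coordinates of the preceding one. For each of the finitely many choices of dimensions, (2.5) is then a minimum and maximum over fixed compact sets. By induction, the extrema are attained and $\phi_l$ is continuous in $(\mathcal E,u)$ for fixed $\dim\mathcal E$. Also by induction, $\phi_l$ is positively homogeneous and 1-Lipschitz in $u$. In particular, $\phi_l(\mathcal E,u)\le\|u\|$.

**Lemma 5.** There is $\kappa\in(0,1/2]$, depending only on $n,b,j$, with the following property. Suppose that

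$$\dim W\le j,\qquad \mathcal E\subseteq\mathcal S(W),\qquad\dim\mathcal E>4b\dim W,$$

and that $U\subseteq W$ has codimension at most $2b$. Then $\phi_{T-3}(\mathcal E,u)\ge\kappa$ for some unit vector $u\in U$.

*Proof.* For any matrix space $\mathcal G$, write $\mathcal G_X=\mathcal G\cap\mathcal S(X)$. Choose a subspace $X\subseteq W$ maximizing the integer $\dim\mathcal E_X-4b\dim X$. The maximum is positive, so $X\ne0$.

For a subspace $Z\subseteq X$, the restriction map $E\mapsto E|_Z$ on $\mathcal E_X$ has kernel $\mathcal E_{X\cap Z^\perp}$. By maximality, its rank is at least $4b\dim Z$. Taking $Z$ to be a line shows that $\dim X\ge4b$.

Now let $\dim Z=b$, and let $\mathcal G\subseteq\mathcal E$ have codimension at most $b^2$. On $\mathcal G_X$, the restriction map has rank at least $3b^2$. Hence one of the $b$ vectors $z$ of a basis of $Z$ satisfies

$$\dim(\mathcal G_Xz)\ge3b. \tag{2.6}$$

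So every subspace of $X$ of dimension at least $b$ contains a vector satisfying (2.6).

We claim that $\phi_l(\mathcal G,z)>0$ whenever $0\le l\le T-3$, the subspace $\mathcal G\subseteq\mathcal E$ has codimension at most $(T-3-l)(2j+b)$, and $z\in X$ satisfies (2.6). This is clear for $l=0$.

For $l\ge1$, consider any chain $\mathcal G'\subseteq\mathcal F\subseteq\mathcal G$ allowed in (2.5). The space $\mathcal F_Xz$ lies in $X$ and has dimension at least $2b$. The codimension of $\mathcal G'$ in $\mathcal E$ is at most $(T-2-l)(2j+b)\le b^2$. So some $Ez$ with $E\in\mathcal F_X$ satisfies (2.6) for $\mathcal G'$. Scale $E$ to have norm one and apply the claim for $l-1$. Since the minimum in (2.5) is attained, the claim follows.

As $\dim(U\cap X)\ge2b$, some unit $u\in U$ has $\phi_{T-3}(\mathcal E,u)>0$. For each choice of dimensions, the triples $(W,\mathcal E,U)$ form a compact set. On it, the maximum of $\phi_{T-3}(\mathcal E,u)$ over unit $u\in U$ is continuous and positive. This gives $\kappa$. ∎

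Next fix integers $a\ge1$ and $\Lambda_1>\Lambda_2\ge1$. Consider a method whose queries are grouped into consecutive *stages* $1,2,\dots$. The stage of each query is determined before it is answered. Stages may be empty, and those of index at most zero are empty. Assume that on every run:

(S1) A stage contains at most $b$ value queries and at most one gradient query, which comes first.

(S2) Any $\Lambda_2$ consecutive stages contain at most $ab/4$ value queries and at most $n-2a-b-2$ gradient queries.

(S3) If $\Lambda_1$ consecutive stages contain $G$ gradient queries and $K$ value queries, then $i=\min(j,n-G-2)$ is positive and $i(i+1)/2-K>4bi$.

Just before stage $t$ is answered, we shall make *move* $t$, which shifts the minimizer from $z_{t-1}$ to $z_t$. Put $u_t=(z_t-z_{t-1})/\|z_t-z_{t-1}\|$. We start from $z_0=0$ and any unit vector $z_{-1}$.

The moves come in cycles $t_0<t\le t_0+T$, where $t_0=0,T,2T,\dots$. Put

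$$\ell(t)=\begin{cases}t-\Lambda_2,&t=t_0+1,\ t_0+2,\\ t_0+3-\Lambda_1,&t_0+3\le t\le t_0+T.\end{cases} \tag{2.7}$$

Let $P_t$ consist of $z_{t_0-1},\dots,z_{t-2}$ and the points of the gradient queries in stages $\ell(t),\dots,t-1$. Let $W_t$ be the orthogonal complement of all differences of points of $P_t$. Let $\mathcal F_t$ consist of those $E\in\mathcal S(W_t)$ for which

$$(x-z_{t-2})^TE(x-z_{t-2})=0 \tag{2.8}$$

at all value query points $x$ of those stages. Replacing $z_{t-2}$ by another point of $P_t$ does not change this condition.

Define $\mathcal E_t$ in the same way, but omit the value queries of stage $t-1$. Then $\mathcal F_t$ has codimension at most $b$ in $\mathcal E_t$. By (S1) and determinism, $\mathcal F_t$, $W_{t+1}$ and $\mathcal E_{t+1}$ are all known when move $t$ is made.

**Lemma 6.** Assume (S1)–(S3), and put $\eta=\kappa/(2T)$. At every move $t$, one can choose

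$$E_t\in\mathcal F_t,\qquad\|E_t\|_F\le1,\qquad\|E_tu_{t-1}\|\ge\kappa/2, \tag{2.9}$$

provided that each earlier move $s$ has produced a direction with

$$\left\|u_s-\frac{E_su_{s-1}}{\|E_su_{s-1}\|}\right\|\le\eta. \tag{2.10}$$

*Proof.* Call a subspace *reachable* at move $t$ if each of its unit vectors $w$ equals $Eu_{t-1}$ for some $E\in\mathcal F_t$ with $\|E\|_F\le2/\kappa$. To *aim at* $w$ means to take $E_t=\kappa E/2$. Then (2.9) holds, and (2.10) gives $\|u_t-w\|\le\eta\le1/4$.

We maintain the following condition at the first move $t$ of every cycle:

$$\mathrm{sv}_{\dim W_t-a}(\mathcal E_t,u_{t-1})\ge1/4. \tag{2.11}$$

It holds for $t=1$, since $\mathcal E_1=\mathcal S(R^n)$ and all $n$ singular values are then at least $1/\sqrt2$.

*Move $t=t_0+1$.* By (S2), $\dim W_t\ge2a+b+2$. Lemma 4(i) gives a reachable $U\subseteq W_t$ of dimension at least $a+2$. At most two points of $P_{t+1}$ are outside $P_t$, so $\dim(U\cap W_{t+1})\ge a$. Apply Lemma 4(ii) to $\mathcal E_{t+1}$ and $U\cap W_{t+1}$ with $K=ab/4$ and $l=b$, and aim at the resulting vector. We obtain

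$$\mathrm{sv}_{\dim W_{t+1}-b}(\mathcal E_{t+1},u_t)\ge1/4.$$

*Move $t=t_0+2$.* Lemma 4(i) now gives a reachable $U$ of codimension at most $2b$ in $W_t$. Since $P_{t+1}\supseteq P_t$, we have $W_{t+1}\subseteq W_t$.

Apply (S3) to stages $\ell(t+1),\dots,t$, whose number $G$ of gradient queries is already known. As $P_{t+1}$ has at most $G+3$ points, we can choose $W'\subseteq W_{t+1}$ of dimension $i$. For the rest of this cycle, a prime on a matrix space denotes intersection with $\mathcal S(W')$. By (S3), $\dim\mathcal E'_{t+1}>4bi$. Apply Lemma 5 to $W'$, $\mathcal E'_{t+1}$ and $U\cap W'$, and aim at the resulting vector. Then

$$\phi_{T-3}(\mathcal E'_{t+1},u_t)\ge\kappa-\eta.$$

*Moves $t_0+3\le t<t_0+T$.* We have $\mathcal E'_{t+1}\subseteq\mathcal F'_t\subseteq\mathcal E'_t$. Each of the at most two new points of $P_{t+1}$ imposes at most $\dim W'\le j$ linear conditions. So this chain is allowed in (2.5). With $l=t_0+T-t$, choose $E_t\in\mathcal F'_t$ such that $\|E_t\|_F\le1$ and

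$$\phi_{l-1}(\mathcal E'_{t+1},E_tu_{t-1})\ge\phi_l(\mathcal E'_t,u_{t-1}).$$

Normalizing $E_tu_{t-1}$ cannot decrease the left side, and (2.10) decreases it by at most $\eta$. All these values therefore stay above $\kappa-T\eta=\kappa/2$. Since $\phi_{l-1}(\cdot,u)\le\|u\|$, condition (2.9) holds.

*Move $t=t_0+T$.* Now $\mathrm{sv}_{3b}(\mathcal E'_t,u_{t-1})\ge\kappa/2$. There is thus a reachable $U\subseteq W_t$ of dimension at least $2b$. Again at most two points of $P_{t+1}$ are outside $P_t$, so $\dim(U\cap W_{t+1})\ge2b-2\ge b$. Apply Lemma 4(ii) to $\mathcal E_{t+1}$ and $U\cap W_{t+1}$ with $K=ab/4$ and $l=a$. Aiming at the resulting vector restores (2.11) for the next cycle. ∎

**Lemma 7.** Suppose that a method satisfies (S1)–(S3), and that $q>1$ satisfies

$$\Gamma:=\frac{q^{-\Lambda_1}}{1-q^{-1}}+\frac{2q^{-\Lambda_2}}{1-q^{-T}}<1. \tag{2.12}$$

Then there is $f\in\mathcal C$, with $\frac12I\preceq\nabla^2f\preceq\frac32I$, on which the error after $t$ stages is at least $\exp(-Cq^t)$ for all $t\ge1$.

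*Proof.* For a small $\gamma\in(0,1/2]$, put $\Delta_t=1$ when $t\le0$. For $t\ge1$, put

$$\Delta_t=\gamma^t\Delta_{t-1}\Delta_{\ell(t)},\qquad\delta_t=\frac{\Delta_t}{2t(b+1)},\qquad R_t=\frac{\Delta_{\ell(t)}}{4t(b+1)}.$$

We take $\gamma$ so small that, for every $t\ge1$,

$$\sum_{s>t}2\Delta_s\le4\gamma^{t+1}\Delta_t\le\delta_t/2. \tag{2.13}$$

Starting from $F_0(x)=\|x\|^2/2$, we construct functions $F_t=F_{t-1}+h_t$ with minimizers $z_t$, and answer stage $t$ with $F_t$. Along with (2.10), we maintain

$$\Delta_t\le\|z_t-z_{t-1}\|\le2\Delta_t,\qquad\|x-z_t\|\ge\delta_t\ \text{ for every }x\text{ queried before stage }t. \tag{2.14}$$

Fix a smooth function $\chi$ which equals one near the origin and is supported in the open unit ball. At move $t$, take $E_t$ from Lemma 6 and put

$$h_t(x)=-\frac\alpha2(x-z_{t-2})^TE_t(x-z_{t-2})\,\chi\!\left(\frac{x-z_{t-1}}{R_t}\right),\qquad0\le\alpha\le\alpha_t:=\frac{8\Delta_t}{\kappa\Delta_{t-1}}.$$

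*Earlier answers are preserved.* Since $E_t\in\mathcal F_t$, the quadratic factor vanishes at all query points of stages $\ell(t),\dots,t-1$. Its gradient also vanishes at their gradient query points. By (2.13) and (2.14), any query point of an earlier stage has distance at least $\delta_{\ell(t)}/2\ge R_t$ from $z_{t-1}$. It is therefore outside the support of $h_t$.

*The perturbations are small.* On the support of $h_t$,

$$\|x-z_{t-2}\|\le R_t+2\Delta_{t-1}\le9t(b+1)R_t .$$

Since $R_t\le1$, the derivatives of $h_t$ of orders zero to three are bounded by

$$Ct^2\alpha_t/R_t\le C't^3\gamma^t,$$

where $C'$ is independent of $t$ and $\gamma$. Fix $\gamma$ so that also $\sum_tC't^3\gamma^t\le\eta/2$. Then $\|\nabla^2F_t-I\|\le\eta/2$ everywhere, for every allowed $\alpha$.

*Choice of $\alpha$.* The minimizer $z_t$ depends continuously on $\alpha$. If $\bar A$ is the mean Hessian of $F_t$ on the segment from $z_{t-1}$ to $z_t$, then

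$$\bar A(z_t-z_{t-1})=-\nabla F_t(z_{t-1})=\alpha E_t(z_{t-1}-z_{t-2}).$$

As $\|\bar A-I\|\le\eta/2$, this gives (2.10) for every $\alpha>0$. By (2.9), the distance $\|z_t-z_{t-1}\|$ is at least $2\Delta_t$ when $\alpha=\alpha_t$. It is zero when $\alpha=0$, so we may give it any value in $[\Delta_t,2\Delta_t]$.

There are at most $(t-1)(b+1)$ earlier query points $x$. The intervals of radius $\delta_t$ about the numbers $\|x-z_{t-1}\|$ have total length less than $\Delta_t$. Choosing the distance outside these intervals gives (2.14).

*The limit function.* The series $f=F_0+\sum_th_t$ converges uniformly with three derivatives. Hence $f\in\mathcal C$, with the stated Hessian bounds, and its minimizer is $x^*=\lim z_t$. Every answer given is the answer for $f$. By (2.13) and (2.14), the error after $t$ stages is at least $\delta_{t+1}/2$.

It remains to bound $\omega_t=-\ln\Delta_t$. We have

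$$\omega_t\le\sum_{s=1}^t\omega_{\ell(s)}+t^2\ln(1/\gamma).$$

Here $\ell(s)=s-\Lambda_2$ for two residue classes modulo $T$, and $\ell(s)\le s-\Lambda_1$ otherwise. If $\omega_s\le Cq^s$ for all $s<t$, summing the geometric series gives

$$\omega_t\le\Gamma Cq^t+t^2\ln(1/\gamma).$$

Choose $C$ so that $t^2\ln(1/\gamma)\le(1-\Gamma)Cq^t$ for all $t\ge1$. Induction yields $\omega_t\le Cq^t$, and the lemma follows. ∎

## GLOBAL CONVERGENCE AND OPTIMALITY RESULTS

**Theorem 1.** Let $n\ge2$ and $m\ge1$. Under (a) and (b), Algorithm P($m$) stops at $x^*$ or converges to it, from every starting point. If (c) also holds and the algorithm does not stop, then there is $c>0$ such that, for all large $k$, the unit step is accepted and

$$\|x_k-x^*\|\le\exp\big(-c\,\tau(N)^k\big). \tag{3.1}$$

Consequently,

$$p(n,m)\ge\tau(N)>\tau(n-D+\tfrac32). \tag{3.2}$$

*Proof.* Convergence follows from Lemma 1, and acceptance of unit steps from Lemma 3. Put $\zeta_k=k^2\|e_k\|$. By (2.1) and (2.2), $\zeta_k\to0$ and $\zeta_{k+1}\le\zeta_k\zeta_{k-N}$ for large $k$. Choose $c>0$ so that $\zeta_k\le\exp(-c\tau(N)^k)$ at $N+1$ consecutive large indices. By (1.3), this inequality persists, which proves (3.1).

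To regard the algorithm as an $m$-method, start a round at $x_1$ and at each trial point of the line search. Evaluate the probes in the round of the accepted point. From some iteration on, there is exactly one round per iteration. A fixed shift of the index changes only $c$, so (3.2) follows from (1.4). ∎

**Theorem 2.** Fix $C_0>0$. As $n\to\infty$, uniformly in $1\le m\le C_0n$, the optimal order of deterministic $m$-methods on $\mathcal C$ is

$$p(n,m)=\tau\Big(n-(1+o(1))\big(\sqrt{m^2+2mn}-m\big)\Big). \tag{3.3}$$

In particular, the number of dimensions saved is asymptotic to $\sqrt{2mn}$ when $m=o(n)$.

*Proof.* In view of (3.2), only the upper bound on $p(n,m)$ is needed. For large $n$,

$$\sqrt n\le D\le\Big(\sqrt{C_0^2+2C_0}-C_0\Big)n,$$

and the coefficient on the right is less than one. Fix $\varepsilon\in(0,1)$ so small that $(1+10\varepsilon)D<n$ throughout this range. Implied constants below depend only on $\varepsilon$ and $C_0$. Put

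$$b=\lfloor\varepsilon D\rfloor,\qquad j=\lceil D\rceil+8b,\qquad L=\lceil m/b\rceil,$$

$$N_1=n-j-2,\qquad N_0=N_1-b,\qquad N_2=\left\lfloor\frac{N_1}{1+8m/b}\right\rfloor .$$

By (1.4), $m/b=O(D/n)$. Hence $L=O(1)$, the numbers $N_0,N_1,N_2$ are all of exact order $n$, and $T$ is of exact order $D$.

Given an $m$-method, pad each round to exactly $m$ value queries. Split the round, by a fixed pattern, into $L$ stages satisfying (S1). Take

$$\Lambda_1=LN_1,\qquad\Lambda_2=LN_2,\qquad a=\lceil4mN_2/b\rceil.$$

Then $mN_2\le ab/4$ and $N_2+2a+b+2\le N_1+b+4\le n$, so (S2) holds. In (S3), we have $G\le N_1$ and hence $i=j$. Moreover,

$$K\le mN_1\le\frac{D^2}2<\frac{j(\lceil D\rceil+1)}2=\frac{j(j+1)}2-4bj .$$

So (S3) holds too.

Let $p=\tau(N_0)$ and $q=p^{1/L}$. We verify (2.12), writing $\Gamma_1,\Gamma_2$ for its two terms. Put $y=D\ln p$, which is of exact order $D(\ln n)/n$. Since $p^{-N_0}=p-1$ and $1-q^{-1}\ge(1-p^{-1})/L$, for large $n$ we have

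$$\Gamma_1\le Lp^{1-b}\le Le^{-\varepsilon y/2},\qquad\Gamma_2=O\!\left(\frac{p^{-N_2}}{\min(y,1)}\right). \tag{3.4}$$

Suppose first that $y\le1$. Then $D=O(n/\ln n)$, so $L=1$ for large $n$, and $\Gamma_1\le1-\varepsilon y/4$. Also

$$N_0-N_2\le1+8mN_1/b=O(D).$$

It follows that $p^{-N_2}=(p-1)p^{N_0-N_2}=O((\ln n)/n)$. As $D\ge\sqrt n$, we have $y^2\ge c(\ln n)^2/n$. Thus $\Gamma_2=O(y/\ln n)$, and $\Gamma<1$ for large $n$.

Suppose next that $y>1$. Since $N_2$ is of order $n$, (3.4) gives $\Gamma_2\to0$. If $L=1$, then $\Gamma_1\le e^{-\varepsilon/2}$. If $L>1$, then $m>b$, so $D\ge cn$. In that case $y\ge c\ln n$ and $\Gamma_1\to0$. Again $\Gamma<1$ for large $n$.

Lemma 7 now gives $f\in\mathcal C$ on which the error after $k$ rounds is at least $\exp(-Cp^k)$ for every $k$. Therefore, for large $n$,

$$p(n,m)\le\tau(N_0)\le\tau\big(n-(1+10\varepsilon)D\big).$$

Since $\varepsilon$ can be arbitrarily small, (3.3) follows. ∎

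The last theorem removes the restriction to a fixed pattern of queries.

**Theorem 3.** Fix $0<\theta<1$, and let a gradient query cost $\theta n$ value queries. As $n\to\infty$, the optimal efficiency of deterministic methods on $\mathcal C$ is

$$\mathrm{eff}(n,\theta)=(1+o(1))\frac{\ln n}{(\theta-\theta^2/2)\,n^2}. \tag{3.5}$$

It is attained asymptotically by P($m$) with $m=\lceil\theta^2n/(2(1-\theta))\rceil$. Methods using only gradient queries have efficiency at most $(1+o(1))(\ln n)/(\theta n^2)$.

*Proof.* Put $H=\theta-\theta^2/2$. For the stated $m$, (1.4) gives $D\sim\theta n$ and $N\sim(1-\theta)n$. By Theorem 1, P($m$) has efficiency at least

$$\frac{\ln\tau(N)}{\theta n+m}\sim\frac{\ln n}{Hn^2}.$$

Now take any method. Fix $0<\varepsilon<H/10$, let $n$ be large, and put

$$b=\lfloor\varepsilon n\rfloor,\quad j=n,\quad\Lambda_1=\left\lfloor\frac{(H-5\varepsilon)n^2}b\right\rfloor,\quad\Lambda_2=\left\lfloor\frac n{20}\right\rfloor,\quad a=4\Lambda_2 .$$

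Then $\Lambda_1>\Lambda_2$. Assign a query to stage $t$ if the total cost, including that query, lies in $((t-1)b,tb]$. Since $b\le\theta n$, condition (S1) holds. Any $\Lambda_2$ stages contain at most $b\Lambda_2=ab/4$ value queries and at most $\Lambda_2\le n-2a-b-2$ gradient queries. This is (S2).

For $\Lambda_1$ consecutive stages,

$$\theta nG+K\le\Lambda_1b+n\le(H-5\varepsilon)n^2+n .$$

Thus $G\le(1-\theta/2)n$, and $i=n-G-2$ is positive. The inequality $(i-\theta n)^2\ge0$ can be written as $i^2/2+\theta n(n-i)\ge Hn^2$. Hence

$$\frac{i^2}2-K\ge Hn^2-\theta n(G+2)-K\ge5\varepsilon n^2-3n>4bi,$$

which proves (S3).

The numbers $\Lambda_1,\Lambda_2,T$ are all of exact order $n$. For $q=n^{(1+\varepsilon)/\Lambda_1}$, both terms of (2.12) therefore tend to zero. By Lemma 7, on some $f\in\mathcal C$ the error after cost $tb$ is at least $\exp(-Cq^t)$ for all $t$. So the efficiency is at most

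$$\frac{\ln q}b=(1+o(1))\frac{(1+\varepsilon)\ln n}{(H-5\varepsilon)n^2}.$$

Letting $\varepsilon\to0$ proves (3.5).

Finally, a method using only gradient queries is a 1-method. Its efficiency is at most $(\ln p(n,1))/(\theta n)$, and $\ln p(n,1)\sim(\ln n)/n$ by Theorem 2. ∎

These results count exact evaluations in the limit of high accuracy. They make no claim about rounding errors, the cost of linear algebra, or randomized methods.
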